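# Haptic Rendering of Nonlinear Fractional-Order Viscoelasticity: Passivity under Full and Short Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tissue simulators often place a viscoelastic model between two static nonlinearities, a nonlinear elastic response and a limit on the force. We ask whether the passivity bounds of the fractional-order standard linear solid (FO-SLS) survive this arrangement. We consider a one-degree-of-freedom sampled-data device, and nonlinearities that are nondecreasing, have slope at most one and vanish at zero. For every model with a completely monotone step response, including the untruncated FO-SLS with nonnegative stiffnesses, the linear bound is necessary and sufficient for passivity with all such pairs. Short-memory discretization destroys this property. For the short-memory FO-SLS of order $\alpha\in(0,1)$ with nonnegative static stiffness, we determine the least damping that works for all pairs, up to a factor depending only on $\alpha$. With nonnegative stiffnesses it grows as $N^{1-\alpha}$ in the memory length $N$, although it is finite for $N=\infty$ and stays bounded if either nonlinearity is removed. For the same stiffnesses, a recursive model reproduces the memory window exactly and retains the linear bound.

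## I. Introduction

Fractional-order models describe creep and relaxation with few parameters, but their memory is usually truncated for real-time use. Gemalmaz, Tolasa and Patoglu [1] derived the device damping needed to passively render the FO-SLS with a Grünwald–Letnikov window of odd length $N$. Their bound converges to that of the untruncated model as $N$ grows. In the linear theory, a long window therefore costs computation but essentially no damping.

Rendered tissues are rarely linear. The position is commonly passed through a nonlinear elastic response before it enters the viscoelastic model. The resulting force is then clipped, since contact cannot pull and actuators saturate. Does truncation remain harmless in this setting? We show that it does not, and that the untruncated model has no such defect.

*Contributions.* For the device and the nonlinearities specified in Section III:

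(i) We obtain the exact passivity bound for every model with a completely monotone step response. It equals the linear bound (Proposition 1).

(ii) For the short-memory FO-SLS with nonnegative stiffnesses, we show that one nonlinearity requires only bounded damping (Proposition 2). Two nonlinearities require the device to supply a fixed fraction of the effective damping that it renders, which is of order $N^{1-\alpha}$ (Proposition 3).

(iii) We show that tapered windows with nonincreasing weights need a length of order $n\log n$ to be accurate over $n$ lags at bounded damping. In contrast, $(N+1)/2$ Maxwell branches reproduce an odd window exactly, at no extra damping (Section VI).

The study is analytical, and the constants in its lower bounds are not optimized.

## II. Related Work

### A. Viscoelastic Models

A static nonlinearity followed by a linear relaxation law is Fung's quasi-linear model [3]. Linear laws with completely monotone kernels are known in control theory as relaxation systems [4].

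The closest mathematical precedent is due to Loewner [5]; see also [6]. He characterized the convolution kernels whose periodic input–output loops never wind in the wrong direction around any point. Lemma 1 is a form of the sufficiency half of his theorem, and its proof adapts his induction. His kernels must be analytic, which suggests qualitatively that truncation is harmful. His theorem concerns continuous time, and it gives no estimate of the damping needed to compensate for sampling or truncation.

### B. Passivity of Haptic Rendering

Colgate and Schenkel [2] established the passivity condition for linear sampled-data environments and treated the spring–damper wall. Miller, Colgate and Freeman [7] gave sufficient conditions for nonlinear environments. Fractional-order rendering was analyzed by Tokatli and Patoglu [8] and, under short memory, in [1]. Both analyses are linear.

Positivity with one monotone nonlinearity goes back to Zames and Falb [9], and Proposition 2 uses their convexity argument. Lee [10] recently studied a related question for price-impact models, with a nonlinearity before or after the memory. We are not aware of an earlier exact sampled-data bound for general relaxation kernels with both nonlinearities present, or of an earlier estimate of the cost of truncation.

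## III. Preliminaries

### A. Sampled-Data Model

The device is a mass with viscous damping $b\ge0$, and its position is sampled with period $T$. It starts at rest, with $x_k=0$ for $k\le0$. The resisting force held during period $k$ is $F_k$, where

$$q_k=\psi(x_k),\qquad y=H(z)\,q,\qquad F_k=\phi(y_k).$$

Here $H$ is causal, with a summable impulse response. The maps $\psi,\phi:\mathbb R\to\mathbb R$ are *admissible* if they are nondecreasing, 1-Lipschitz and zero at zero. Larger slopes can be absorbed into $H$.

The system is *passive* if the operator's work from rest is never negative. Put $d_k=x_{k+1}-x_k$ and $P_k=q_{k+1}-q_k$. Passivity is equivalent to

$$E_n:=\sum_{k=0}^{n-1}\Big(\frac bT d_k^2+F_kd_k\Big)\ge0\quad\text{for all } n \text{ and } (x_k).\tag{1}$$

Indeed, a displacement $d$ within one period dissipates at least $bd^2/T$. Conversely, a piecewise linear motion with slightly rounded corners, ending at rest, requires work arbitrarily close to $E_n$.

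Let $b^*(H)$ be the least $b$ for which (1) holds with every admissible pair. Identity maps and $x_k=(-1)^k$, $k\ge1$, give

$$b^*(H)\ge \tfrac T2H(-1).\tag{2}$$

A slow ramp shows that no damping suffices if $H(1)<0$.

### B. Short-Memory Discretization

Throughout, $0<\alpha<1$ and $K_1,B_1>0$. Define

$$c_l=(-1)^l\binom\alpha l,\quad S_N(z)=\sum_{l=0}^Nc_lz^{-l},\quad K=K_0+K_1,\quad \kappa=\frac{K_1T^\alpha}{B_1}.$$

The FO-SLS of [1] is

$$H_N(z)=K-\frac{K_1\kappa}{\kappa+S_N(z)},$$

and $H_\infty$ is obtained with $S_\infty=(1-z^{-1})^\alpha$.

The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $\alpha$. For $l\ge1$, the $c_l$ are negative, $|c_l|\asymp l^{-1-\alpha}$ is decreasing, and $\sum_{l\ge1}|c_l|=1$.

For finite $N$, write $1/(\kappa+S_N)=\sum_{l\ge0}u_lz^{-l}$ and $a_l=K_1\kappa u_l$. A geometric expansion shows that $u_l\ge0$. The model then has the form

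$$H(z)=ES+\sum_{l\ge1}a_l(1-z^{-l}),\qquad ED:=T\sum_{l\ge1}l\,a_l<\infty.\tag{3}$$

The constants $ES$ and $ED$ are the low-frequency effective stiffness and damping of [1]. Evaluating $H_N$ and its derivative at $z=1$ gives

$$ES=K_0+\frac{K_1\Delta_s}{\kappa+\Delta_s},\qquad ED=\frac{TK_1\kappa\,\Delta_d}{(\kappa+\Delta_s)^2},\tag{4}$$

where

$$\Delta_s=\binom{N-\alpha}{N}\sim\frac{N^{-\alpha}}{\Gamma(1-\alpha)},\qquad \Delta_d=\frac{\alpha N\Delta_s}{1-\alpha}.$$

### C. Relaxation Models

We call $H$ a *relaxation model* if its step response is completely monotone, that is, $G_k=\int_{[0,1]}r^k\,d\mu(r)$ for a finite positive measure $\mu$. Equivalently,

$$H(z)=\int\frac{1-z^{-1}}{1-rz^{-1}}\,d\mu(r).$$

We use the classical representation [11]

$$\frac1{\kappa+s^\alpha}=\int_0^\infty\frac{p(\xi)}{s+\xi}\,d\xi,\qquad p(\xi)=\frac{\pi^{-1}\sin(\pi\alpha)\,\xi^\alpha}{\kappa^2+2\kappa\xi^\alpha\cos\pi\alpha+\xi^{2\alpha}},\tag{5}$$

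valid for $\Re s\ge0$. With $s=1-z^{-1}$, it gives

$$H_\infty=K_0+K_1\kappa\int_0^\infty\frac{p(\xi)}{\xi}\,\frac{s}{s+\xi}\,d\xi .$$

For $r=1/(1+\xi)$ we have $s/(s+\xi)=r(1-z^{-1})/(1-rz^{-1})$. Hence $H_\infty$ is a relaxation model when $K_0\ge0$.

## IV. Passivity of Relaxation Models with Two Nonlinearities

We begin with a continuous-time statement about Maxwell branches in parallel.

**Lemma 1** (after Loewner [5]). *Let $\nu_1,\dots,\nu_L>0$ be distinct and let $\beta_1,\dots,\beta_L>0$. Let $q$ be continuous and piecewise linear on $[0,t_1]$, with $q(0)=0$, and put*

$$\dot\sigma_i=\nu_i(q-\sigma_i),\qquad\sigma_i(0)=0,\qquad y=\sum_i\beta_i(q-\sigma_i).$$

*For every admissible $\phi$ and every bounded measurable $\varrho\ge0$,*

$$\int_0^{t_1}\phi(y)\,\varrho(q)\,\dot q\,dt\ge0 .$$

*Proof.* Extend $q$ by holding it for a long time, returning it slowly to zero and keeping it there. During the return $y$ is uniformly small, so the integral changes by arbitrarily little. We may therefore work on $[0,\infty)$ with $q$ compactly supported.

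Put $\beta=\sum\beta_i$, $D=\operatorname{diag}(\nu_i)$, $g_i=\sqrt{\beta_i\nu_i}$ and $X_i=\sqrt{\beta_i/\nu_i}\,\sigma_i$. Then $\dot X=-DX+gq$ and $g^\top X=\beta q-y$. The vectors $g,-Dg,\dots,(-D)^{L-1}g$ are independent. In the basis obtained from them by Gram–Schmidt, $-D$ is tridiagonal with positive off-diagonal entries. Thus the coordinates $v_1,\dots,v_L$ of $X$ satisfy

$$\dot v_i=p_{i-1}v_{i-1}+e_iv_i+p_iv_{i+1},\qquad 1\le i\le L,$$

with $v_0=q$, $v_{L+1}=0$, $p_0=|g|$, $p_L=1$ and all $p_i>0$. Moreover, $p_0v_1=\beta q-y$.

Given $(j,\eta)\in\mathbb R^2$, define constants by

$$\gamma_0=j,\qquad p_0\gamma_1=\beta j-\eta,\qquad p_{i-1}\gamma_{i-1}+e_i\gamma_i+p_i\gamma_{i+1}=0.$$

The functions $f_i=v_i-\gamma_i$ obey the same differential equations as the $v_i$. Each pair $(\gamma_i,\gamma_{i+1})$ is an invertible linear function of $(j,\eta)$. By Sard's theorem, and since each curve $(v_i,v_{i+1})$ has zero area, the following holds for almost every $(j,\eta)$:

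- all $\gamma_i$ are nonzero;
- all zeros of each $f_i$ are simple;
- consecutive $f_i$ have no common zero.

Each $f_i$ starts at $-\gamma_i$ and tends to $-\gamma_i$, so it has finitely many zeros.

Define $I(f,\tilde f)=\sum_{f(t)=0}\operatorname{sgn}\big(\dot f(t)\tilde f(t)\big)$. The product $f_if_{i+1}$ starts and ends with the same sign. Counting its sign changes gives

$$I(f_i,f_{i+1})+I(f_{i+1},f_i)=0.$$

At a zero of $f_i$ with $1\le i\le L$, we have $\dot f_i=p_{i-1}f_{i-1}+p_if_{i+1}$. At least one of $f_{i\pm1}$ therefore has the sign of $\dot f_i$, and so $I(f_i,f_{i-1})+I(f_i,f_{i+1})\ge0$. Since $f_{L+1}$ is a nonzero constant, it follows that

$$I(f_0,f_1)\le I(f_1,f_2)\le\dots\le I(f_L,f_{L+1})=0.$$

Where $q=j$, we have $p_0f_1=\eta-y$. Consequently,

$$\sum_{q(t)=j}\operatorname{sgn}(\dot q)\operatorname{sgn}(y-\eta)\ge0,\qquad\text{while}\qquad\sum_{q(t)=j}\operatorname{sgn}(\dot q)=0.$$

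Integrating against $\phi'(\eta)\,d\eta$ over a bounded interval containing the range of $y$ gives $\sum_{q(t)=j}\operatorname{sgn}(\dot q)\,\phi(y)\ge0$ for almost every $j$. Integration against $\varrho(j)\,dj$ completes the proof. ∎

To use the lemma, we realize the sampled model exactly by a continuous motion that rests only at the midpoints between samples.

**Proposition 1.** *A relaxation model $H$ is passive with every admissible pair if and only if*

$$b\ge\frac T2H(-1)=T\int\frac{d\mu(r)}{1+r}.$$

*Proof.* Necessity is (2). For sufficiency, put $\beta=H(-1)$ and $b=T\beta/2$, and fix $x_1,\dots,x_n$.

The sum $E_n$ is continuous under weak convergence of $\mu$ and pointwise convergence of $\psi$. We may thus assume that $\mu$ consists of finitely many masses $\mu_i>0$ at distinct points $r_i\in(0,1)$. After replacing $\psi$ by $(1-\epsilon)\psi+\epsilon\,\mathrm{id}$, we may also assume that $\chi=\psi^{-1}$ is Lipschitz, with $\chi'\ge1$ almost everywhere.

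*Step 1: midpoint realization.* Put $\beta_i=2\mu_i/(1+r_i)$, so that $\sum\beta_i=\beta$. Define

$$\sigma_{i,0}=0,\qquad\sigma_{i,k+1}=r_i\sigma_{i,k}+(1-r_i)\frac{q_k+q_{k+1}}2 .$$

The extensions $\zeta_{i,k}=q_k-\sigma_{i,k}$ satisfy

$$\zeta_{i,k+1}=r_i\zeta_{i,k}+\tfrac{1+r_i}2P_k.\tag{6}$$

Hence $\sum_i\beta_i\zeta_{i,k}=\sum_{l\ge0}G_lP_{k-1-l}=y_k$.

Apply Lemma 1 with $\nu_i=-\log r_i$ and $\varrho=\chi'$. In step $k$, move quickly from $q_k$ to the midpoint, rest there for unit time, and move quickly to $q_{k+1}$. As the duration of the moves tends to zero, the states are frozen during the moves and follow the recursion above. The lemma gives $\sum_{k<n}w_k\ge0$, where

$$w_k=\int_0^{P_k}\phi\big(y_k+\beta\,\vartheta_k(t)\big)\,\chi'(q_k+t)\,dt .$$

Here $\vartheta_k(t)=t$ on the first half of the interval and $\vartheta_k(t)=Z_k-P_k+t$ on the second half, with $Z_k=(y_{k+1}-y_k)/\beta$.

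*Step 2: error of the hold.* We claim that

$$w_k-F_kd_k\le\tfrac\beta2\big(d_k^2+Z_k^2-Z_kP_k\big).\tag{7}$$

Drop the index. By reflection, assume $d\ge0$, so that $0\le P\le d=\int_0^P\chi'(q+t)\,dt$.

Replacing $Z$ by $\bar Z=\max(Z,P/2)$ gives a nonnegative majorant of $\vartheta$, with integral $\bar ZP/2$ and maximum $\bar Z$. Split $\chi'=1+(\chi'-1)$. Since $\phi$ is nondecreasing and 1-Lipschitz,

$$w-Fd\le\beta\Big(\frac{\bar ZP}2+\bar Z(d-P)\Big)=\frac\beta2\Big(d^2+\bar Z^2-\bar ZP-(d-\bar Z)^2\Big).$$

The function $Z^2-ZP$ is smallest at $Z=P/2$, so (7) follows.

*Step 3: summation.* By (6), the sequence $2(\zeta_{i,k+1}-\zeta_{i,k})-P_k$ is the response to $P$ of the causal all-pass filter $(r_i-z^{-1})/(1-r_iz^{-1})$. The sequence $2Z_k-P_k$ is a convex combination of these responses. Therefore $\sum_{k<n}(2Z_k-P_k)^2\le\sum_{k<n}P_k^2$, that is,

$$\sum_{k<n}(Z_k^2-Z_kP_k)\le0.$$

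Summing (7) now gives $E_n\ge\sum_{k<n}w_k\ge0$. ∎

**Remark 1.** The full-memory and integer-order bounds collected in [1] thus hold unchanged with quasi-linear elasticity, no-pull contact and saturation acting together. Table I lists some cases. The FO Kelvin–Voigt case follows by letting $K_1\to\infty$ in (1).

**Table I.** Least damping for passivity with all admissible pairs ($K_0\ge0$).

| Model | $b^*$ |
|---|---|
| FO-SLS, $N=\infty$ | $\dfrac{K_0T}2+\dfrac{K_1T}2\,\dfrac{2^\alpha B_1}{2^\alpha B_1+K_1T^\alpha}$ |
| FO Kelvin–Voigt, $N=\infty$ | $\dfrac{K_0T}2+B_1(T/2)^{1-\alpha}$ |
| Generalized Maxwell, backward differences | $\dfrac{K_0T}2+\displaystyle\sum_{i\ge1}\frac{K_iB_iT}{2B_i+K_iT}$ |

**Corollary 1.** *Let $H$ have step response $G$, and let $\tilde H$ be a relaxation model with step response $\tilde G$. Then*

$$b^*(H)\le\tfrac T2\tilde H(-1)+T\sum_{k\ge0}|G_k-\tilde G_k|.$$

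*Proof.* For the same motion and the same maps, Young's inequality gives $\|F-\tilde F\|_2\le\|G-\tilde G\|_1\|P\|_2$ on $0\le k<n$. Since $|P_k|\le|d_k|$, the sums $\sum F_kd_k$ and $\sum\tilde F_kd_k$ differ by at most $\|G-\tilde G\|_1\|d\|_2^2$. Now apply Proposition 1 to $\tilde H$. ∎

## V. Passivity of the FO-SLS Model under Short-Memory Discretization

In this section $1\le N<\infty$.

### A. One Nonlinearity

We use Kaluza's theorem [12]: if $g_j>0$ for $j\ge0$ and $g_j^2\le g_{j-1}g_{j+1}$ for $j\ge1$, then every nonconstant coefficient of $1/\sum g_jz^{-j}$ is nonpositive.

**Lemma 2.** *For $\lambda\ge0$,*

$$\frac{1-z^{-1}}{\lambda+S_N(z)}=\theta_0-\sum_{l\ge1}\theta_lz^{-l},\qquad\theta_l\ge0,\qquad\sum_{l\ge1}\theta_l\le\theta_0 .$$

*In particular, $a_0\ge a_1\ge\dots\ge0$.*

*Proof.* The reciprocal series has coefficients $\lambda+\prod_{i=1}^{\min(j,N)}(1-\alpha/i)$. The ratios of consecutive products are nondecreasing, and adding $\lambda$ preserves log-convexity. Kaluza's theorem gives $\theta_l\ge0$. The function is positive for $z>1$, so letting $z\downarrow1$ bounds the sum. The last claim is the case $\lambda=\kappa$. ∎

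**Proposition 2.** *Let $K_0\ge0$. If $\psi$ and $\phi$ are admissible and one of them is the identity, then $H_N$ is passive for $b\ge KT/2$, whatever the value of $N$.*

*Proof.* First let $\phi=\mathrm{id}$. Put $\Psi(x)=\int_0^x\psi$ and

$$W_k(x)=ES\,\Psi(x)+\sum_{l\ge0}a_l\big[\Psi(x)-\Psi(x_{k-l})-q_{k-l}(x-x_{k-l})\big].$$

Every bracket is nonnegative by convexity. Since $ES+\sum_{l\ge0}a_l=K$, the derivative $W_k'$ is $K$-Lipschitz, and $W_k'(x_k)=y_k$. Using $a_{l+1}\le a_l$, we obtain

$$W_{k+1}(x_{k+1})\le W_k(x_{k+1})\le W_k(x_k)+y_kd_k+\tfrac K2d_k^2 .$$

As $W_0(x_0)=0$ and $W_n\ge0$, summation gives (1).

Now let $\psi=\mathrm{id}$, and put $\Phi(y)=\int_0^y\phi\ge0$. Inverting $H_N$ gives

$$x=\frac yK+s,\qquad s=\frac{K_1\kappa/K^2}{\kappa K_0/K+S_N}\,y .$$

We have $F_ky_k\ge0$. By convexity,

$$\sum_{k\le n}F_k(y_k-y_{k-l})\ge\sum_{k\le n}\big(\Phi(y_k)-\Phi(y_{k-l})\big)\ge0.$$

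Lemma 2 therefore yields $\sum_{k\le n}F_k(s_k-s_{k-1})\ge0$. Since $\Phi$ is convex with a 1-Lipschitz derivative,

$$F_{k+1}(y_{k+1}-y_k)\ge\Phi(y_{k+1})-\Phi(y_k)+\tfrac12(F_{k+1}-F_k)^2 .$$

Writing $F_kd_k=F_{k+1}d_k-(F_{k+1}-F_k)d_k$, we conclude that

$$\sum_{k<n}F_kd_k\ge\sum_{k<n}\Big[\frac{(F_{k+1}-F_k)^2}{2K}-(F_{k+1}-F_k)d_k\Big]\ge-\frac K2\sum_{k<n}d_k^2 .\qquad∎$$

### B. Two Nonlinearities

Fix any $J>0$. The *test pair* consists of a dead zone and no-pull clipping:

$$\psi(x)=\max(x,0)+\min(x+J,0),\qquad\phi(y)=\max(y,0).$$

Energy can be extracted as follows. The operator makes a push and then a pull. While the memory of the push dominates, the force is clipped and the dead zone can be crossed without resistance. Truncation removes the push from the window before the pull. A force then reappears and drives the operator back across the dead zone.

**Lemma 3.** *Let $H$ have the form (3), with $ES\ge0$ and $a_1\ge a_2\ge\dots\ge0$. Suppose that it is passive with the test pair and damping $b$. Take integers $m\ge1$, $h\ge3m$, $n_1>h+3m$ and $n_2\ge n_1+m$, and a number $M\ge1$ with $Ma_{n_1}\ge a_{n_1-h-3m}$. Then*

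$$Tm^2\big(a_{n_2-h}-Ma_{n_2-3m}\big)\le7M\sqrt{b\,(b+ED)} .\tag{8}$$

*Proof.* Let $\delta=a_{n_2-h}-Ma_{n_2-3m}$, and assume $\delta>0$. Let $A>0$ and $\Lambda_i=\max(0,1-|i-m|/m)$, so that $\sum\Lambda_i=m$. Use the following motion, with crossings at constant speed and with rest between the phases.

| Samples | Motion |
|---|---|
| $0$ to $2m$ | push, $x_k=AM\Lambda_k$ |
| $2m$ to $3m$ | first crossing, from $0$ to $-J$ |
| $h$ to $h+2m$ | pull, $x_k=-J-A\Lambda_{k-h}$ |
| $n_1-m$ to $n_1$ | second crossing, from $-J$ to $0$ |
| $n_2-m$ to $n_2$ | third crossing, from $0$ to $-J$ |

Then $q_k=A(M\Lambda_k-\Lambda_{k-h})$ and $\|P\|_2^2\le4A^2M^2/m$.

During the two pulses $d_k=P_k$, and elsewhere $P_k=0$. The function $q\mapsto\phi(ES\,q)$ is nondecreasing and $q$ returns to zero, so $\sum\phi(ES\,q_k)P_k\le0$. By (3), $\|y-ES\,q\|_2\le(ED/T)\|P\|_2$. The pulses therefore contribute at most $(b+ED)\|P\|_2^2/T$ to $E_{n_2}$.

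Each crossing dissipates $bJ^2/(Tm)$. During the first one, $F_kd_k\le0$. For $k\ge h+2m$,

$$y_k=A\sum_{i=1}^{2m-1}\Lambda_i\,(a_{k-h-i}-Ma_{k-i}).$$

During the second crossing this is at most $Am(a_{n_1-h-3m}-Ma_{n_1})\le0$, so $F_k=0$. During the third it is at least $Am\delta$. Hence

$$0\le E_{n_2}\le\frac{4M^2(b+ED)}{Tm}A^2-Jm\delta A+\frac{3bJ^2}{Tm}.$$

This holds for every $A>0$, so $Tm^2\delta\le4\sqrt3\,M\sqrt{b(b+ED)}$. ∎

**Proposition 3.** *There are constants $c_\alpha>0$ and $N_\alpha$, depending only on $\alpha$, with the following properties. For every short-memory FO-SLS with $ES\ge0$, where $K_0$ may be negative and $N$ may have either parity,*

$$c_\alpha\Big(\frac T2ES+ED\Big)\le b^*(H_N)\le\frac T2ES+ED .\tag{9}$$

*If $N\ge N_\alpha$ and $b<c_\alpha ED$, passivity already fails with the test pair, for every $J>0$.*

*Proof.* The upper bound is Corollary 1 with $\tilde H=ES$, because $G_k-ES=\sum_{l>k}a_l$.

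*Step 1: bounded $N$.* Since the $a_l$ are nonincreasing,

$$H_N(-1)-ES=2\sum_{l\text{ odd}}a_l\ge\sum_{l\ge1}a_l=\frac{K_1\kappa(1-\Delta_s)}{(\kappa+\Delta_s)(\kappa+1)}\ge\frac{\alpha\Delta_sK_1\kappa}{(\kappa+\Delta_s)^2}.$$

By (2) and (4),

$$b^*(H_N)\ge\frac T2ES+\frac{1-\alpha}{2N}ED .$$

It remains to show that, for $N\ge N_\alpha$, passivity with the test pair implies $b\gtrsim ED$.

*Step 2: the untruncated kernel is smooth.* Define

$$u(t)=\int_0^\infty(1+\xi)^{-t-1}p(\xi)\,d\xi,\qquad\Omega=\frac{N^{-1-\alpha}}{(\kappa+N^{-\alpha})^2}.$$

By (5), the numbers $u(l)$ are the coefficients of $1/(\kappa+S_\infty)$. Hence $u_l=u(l)$ for $l\le N$. By (4), $ED\asymp TK_1\kappa N^2\Omega$.

We have $p(\xi)\asymp\omega(\xi):=\xi^\alpha/(\kappa+\xi^\alpha)^2$ and $|\xi\omega'/\omega|\le\alpha$. Thus $\omega(s/t)/\omega(1/t)$ lies between $s^\alpha$ and $s^{-\alpha}$.

Substitute $\xi=s/t$ in $u(t)$. For $t\ge2$, the factor $(1+s/t)^{-t-1}$ is at most $(1+s/2)^{-2}$, and it is at least $e^{-2}$ when $s\le1$. It follows that $u(t)\asymp\omega(1/t)/t$. In particular, for $N\ge4$, we have $u\asymp\Omega$ on $[N/2,2N]$.

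Now differentiate under the integral, and use $v^ie^{-vN/4}\lesssim N^{-i}$ with $v=\log(1+\xi)$. This gives $|u^{(i)}(t)|\lesssim N^{-i}u(N/2)$ for $i=1,2$ and $t\ge3N/4$. Therefore

$$|(\log u)'|\lesssim N^{-1},\qquad|(\log u)''|\lesssim N^{-2}\qquad\text{on }[3N/4,2N].\tag{10}$$

*Step 3: truncation produces a sharp drop.* Compare coefficients in

$$\frac1{\kappa+S_\infty}-\frac1{\kappa+S_N}=\frac{\sum_{l>N}|c_l|z^{-l}}{(\kappa+S_\infty)(\kappa+S_N)} .$$

All three series multiplied on the right have nonnegative coefficients. For $1\le j\le N$ and $n=\lceil j/2\rceil$, we obtain

$$u(N+j)-u_{N+j}\ge|c_{2N}|\Big(\sum_{i=0}^{n-1}u(i)\Big)^2 .$$

By Bernoulli's inequality and (5),

$$\sum_{i=0}^{n-1}u(i)=\int_0^\infty\frac{1-(1+\xi)^{-n}}{\xi}\,p(\xi)\,d\xi\ge\frac1{\kappa+n^{-\alpha}}\ge\frac{(n/N)^\alpha}{\kappa+N^{-\alpha}} .$$

Hence

$$u(N+j)-u_{N+j}\gtrsim(j/N)^{2\alpha}\,\Omega .\tag{11}$$

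*Step 4: choice of the motion.* Let $0<\epsilon\le1/12$ and $N\ge\epsilon^{-2}$. Set

$$m=\lceil\epsilon^2N\rceil,\quad h=\lceil\epsilon N\rceil,\quad n_1=N,\quad n_2=N+h,\quad M=\frac{u(N-h-3m)}{u(N)} .$$

Then $j:=h-3m\ge\epsilon N/2$, $h+3m\le N/4$ and $1\le M\lesssim1$. The hypotheses of Lemma 3 hold. By (10),

$$\log\frac{u(N-3m-h)\,u(N-3m+h)}{u(N)^2}\lesssim\frac{h^2}{N^2}+\frac mN\lesssim\epsilon^2 .$$

Thus $u(N)-Mu(N+j)\ge-C\epsilon^2\Omega$. Combining this with (11) and $M\ge1$ gives

$$u_N-Mu_{N+j}\ge\big(C'\epsilon^{2\alpha}-C\epsilon^2\big)\Omega,$$

where $C,C'>0$ depend only on $\alpha$.

Since $\alpha<1$, we can fix $\epsilon=\epsilon(\alpha)$ so that the bracket is positive. Put $N_\alpha=\lceil\epsilon^{-2}\rceil$. The left side of (8) is then $\gtrsim TK_1\kappa N^2\Omega\asymp ED$. So $b(b+ED)\gtrsim ED^2$, which implies $b\gtrsim ED$. ∎

The right side of (9) is the classical bound [2] for a spring $ES$ in parallel with a damper $ED$. Up to a constant factor, truncation makes the FO-SLS as demanding as that Kelvin–Voigt model.

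**Corollary 2.** *Fix $K_0\ge0$, $K_1$, $B_1$ and $\alpha$.*

*(a) For fixed $T$ and all sufficiently large $N$,*

$$b^*(H_N)\asymp B_1(NT)^{1-\alpha},\qquad\text{whereas}\qquad b^*(H_\infty)<KT/2 .$$

*(b) If $T\to0$ and $NT\to\tau\in(0,\infty)$, then $b^*(H_\infty)\to0$, but $b^*(H_N)$ stays bounded away from zero.*

*Proof.* By (4), in case (a) $ES$ is bounded and $ED\sim\alpha B_1(NT)^{1-\alpha}/\Gamma(2-\alpha)$. In case (b),

$$ED\to\frac{\alpha B_1\tau^{1-\alpha}}{\Gamma(2-\alpha)}\Big(1+\frac{B_1\tau^{-\alpha}}{K_1\Gamma(1-\alpha)}\Big)^{-2}>0 .$$

Both claims follow from Propositions 1 and 3. ∎

**Remark 2.** When (8) fails, the extractable energy is unbounded. After the third crossing, the operator can wait for the memory to decay, return slowly to $x=0$ at arbitrarily small cost, and repeat the motion.

**Remark 3.** If $ES>0$, the same cycle occurs inside a unilateral wall. Reflect it by $(x,q,y,F)\mapsto(q^*-x,\,q^*-q,\,F^*-y,\,F^*-F)$, where $F^*=ES\,q^*$. This preserves the work per cycle. The dead zone becomes a plateau of the elastic response, as found in foams, and the clipping becomes saturation at $F^*$. For large $q^*$, position and force stay positive throughout. The one-time cost of reaching the plateau is recovered by repetition.

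## VI. Alternative Discretizations

### A. Tapered Windows

One might hope to remove the effect by smoothing the end of the window. We examine this for the fractional element alone. Call a model (3) an *$(n,N)$-window* if $ES\ge0$, the weights $a_l$ are nonincreasing and vanish for $l>N$, and

$$\tfrac12|c_l|\le a_lT^\alpha/B_1\le2|c_l|\qquad(1\le l\le n).$$

**Proposition 4.** *Let $14\le n\le N$. Every $(n,N)$-window satisfies*

$$b^*\gtrsim B_1(nT)^{1-\alpha}e^{-CN/n},$$

*and some $(n,N)$-window satisfies*

$$b^*\le B_1T^{1-\alpha}+CB_1(nT)^{1-\alpha}2^{-N/n},$$

*where $C$ depends only on $\alpha$. Consequently, the shortest such window with $b^*\le2B_1T^{1-\alpha}$ has length of order $n\log n$ as $n\to\infty$.*

*Proof.* Apply Lemma 3 with $b=b^*$, $m=\lfloor n/14\rfloor$, $h=4m$ and $n_1=n$. A constant $M\ge2$ depending only on $\alpha$ satisfies its hypothesis. Taking $n_2=l+4m$ gives, for all $l\ge n$,

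$$a_l\le Ma_{l+m}+\eta,\qquad\eta=\frac{7M\sqrt{b(b+ED)}}{Tm^2}.$$

After $i=\lceil N/m\rceil$ iterations the index has left the window, so $a_n\le M^i\eta$. The accuracy and monotonicity of the weights give

$$Tm^2a_n\asymp B_1(nT)^{1-\alpha},\qquad ED\lesssim B_1(nT)^{1-\alpha}(N/n)^2.$$

Solving for $b$, and absorbing the factor $(N/n)^2$ into the exponential, proves the lower bound.

For the upper bound, take $ES=0$ and $a_l=B_1T^{-\alpha}|c_l|2^{-l/n}$ for $l\le N$. Let $\tilde H$ use the same formula for all $l$. The identity

$$|c_l|=\frac{\sin\pi\alpha}{\pi}\int_0^1r^{l-1-\alpha}(1-r)^\alpha\,dr$$

shows, on summing a geometric series, that $\tilde H$ is a relaxation model. Moreover, $\tilde H(-1)\le2B_1T^{-\alpha}$ and

$$\|G-\tilde G\|_1=B_1T^{-\alpha}\sum_{l>N}l\,|c_l|\,2^{-l/n}\lesssim B_1T^{-\alpha}n^{1-\alpha}2^{-N/n}.$$

Corollary 1 completes the proof. ∎

### B. Recursive Realization

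Replacing a fractional kernel by a quadrature of its relaxation spectrum is an established numerical technique [13]. Proposition 1 gives it an exact nonlinear passivity guarantee.

**Corollary 3.** *Let $K_0\ge0$ and $N=2L-1$. There is a model*

$$\hat H(z)=K_0+\sum_{i=1}^L\mu_i\frac{1-z^{-1}}{1-r_iz^{-1}},\qquad\mu_i>0,\quad0<r_i<1,$$

*whose impulse response agrees with those of $H_N$ and $H_\infty$ at lags $0,\dots,N$, and which satisfies*

$$b^*(\hat H)=\frac{K_0T}2+T\sum_{i=1}^L\frac{\mu_i}{1+r_i}<\frac T2H_\infty(-1)<\frac T2H_N(-1).$$

*Proof.* The measure of $H_\infty-K_0$ has a positive density on $(0,1)$. Take its $L$-point Gauss rule [14]. This rule has interior nodes and positive weights, is exact up to degree $2L-1$, and strictly underestimates integrals of functions with a positive derivative of order $2L$.

Exactness matches $G_0,\dots,G_N$. Proposition 1 gives the equality, and underestimation of $1/(1+r)$ gives the first inequality. The second holds because the alternating series satisfies $S_N(-1)>2^\alpha$ for odd $N$. ∎

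The last quantity in Corollary 3 is the linear bound of [1]. For $K_0\ge0$, a device that meets that bound can therefore render $\hat H$ passively with every admissible pair.

## VII. Conclusions

For models with a completely monotone step response, two admissible nonlinearities require no damping beyond the linear bound. The short-memory FO-SLS behaves differently: its least damping for all admissible pairs is comparable to $\frac T2ES+ED$. For $K_0\ge0$, lengthening the window makes this quantity diverge, and faster sampling over a fixed window duration does not make it vanish. A Maxwell realization with the same initial response avoids the penalty.

The best constant $c_\alpha$ remains undetermined, and the value produced by our proof is small. The lower bound is therefore informative for long windows or fast sampling. It does not imply a loss of passivity at the lengths $N\le151$ tested in [1].
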